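# Termination of Successive Difference Substitution with General Weights Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** For every $n\ge 137$ we construct an $n\times n$ difference substitution matrix with positive integer weights for which no algorithm can decide whether successive difference substitution (SDS) terminates on a given quintic form that is positive definite on $\mathbb R^n_+$. For $n\ge138$ there are other weights for which SDS proves every positive definite form and refutes every false inequality, while its termination on positive semi-definite quintic forms is undecidable. For a suitable subdivision of a high-dimensional simplex by column stochastic mean matrices, termination is undecidable already on quadratic forms. Hence Yang's termination problem has no algorithmic solution for general substitution matrices. Our matrices are specially constructed, and the results do not cover the two classical matrices $A_n$ and $T_n$.

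**Keywords:** successive difference substitution, termination, undecidability, positive definite form, Cantor set

**MSC:** 68W30, 26D05, 03D35

## 1 Introduction

Difference substitution proves an inequality $f\ge0$ on $\mathbb R^n_+$ by ordering the variables, passing to their successive differences and inspecting the signs of the coefficients. Yang [1,2] turned the repetition of this step into an algorithm, successive difference substitution (SDS). In 2006 he asked which forms it can prove (see [3]). The method depends on a basic substitution matrix

$$K=K(q_1,\dots,q_n)=\begin{bmatrix}q_1&q_2&\cdots&q_n\\0&q_2&\cdots&q_n\\ \vdots&\ddots&\ddots&\vdots\\0&\cdots&0&q_n\end{bmatrix},\qquad q_i>0 .$$

Yang used $A_n=K(1,\dots,1)$, and Yao [3] introduced $T_n=K(1,\frac12,\dots,\frac1n)$. General weights $q_i$ appear in [3,4,7].

**Definition 1.1.** A form is *PSD* if it is nonnegative on $\mathbb R^n_+$, and *PD* if it is positive on $\mathbb R^n_+\setminus\{0\}$. It is *trivially positive* if it has no negative coefficient.

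A *substitution family* is a finite set $\mathcal R$ of invertible nonnegative matrices whose cones $R\,\mathbb R^n_+$ cover $\mathbb R^n_+$. The family of $K$ is $\{P_\sigma K:\sigma\in S_n\}$, where $P_\sigma e_i=e_{\sigma(i)}$. Put

$$\mathrm{SDS}^{(m)}(f)=\{f(R_1\cdots R_mX):R_i\in\mathcal R\}.$$

We call $f$ *positively terminating* if some $\mathrm{SDS}^{(m)}(f)$ consists of trivially positive forms. We call it *negatively terminating* if some $\mathrm{SDS}^{(m)}(f)$ contains a form that is negative at $(1,\dots,1)$. The family is *complete* if every PD form is positively terminating and every form that is not PSD is negatively terminating.

Yao [3] proved that the family of $T_n$ is complete. He noted that the same holds for every covering family of column stochastic mean matrices, that is, column stochastic matrices in which any two columns are positive in a common row. Hou, Xu and Shao [5] gave a geometric proof for $T_n$, and Hou and Shao [6] bounded the number of steps for integral forms that are PD or not PSD. Xu and Yao [7] found a necessary condition for positive termination with general weights. Sloth [8] gave a nonnegative polynomial that no simplicial subdivision certifies.

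Nonnegativity itself is decidable, and the forms provable by Pólya's method have been characterized [9,10]. One may therefore hope for a test that tells whether SDS will halt. We show that for general weights there is no such test. The source of undecidability is the Cantor set

$$\mathcal C_\kappa=\Big\{\sum_{i\ge1}d_i\kappa^i:\ d_i\in\{0,1\}\Big\}.$$

Throughout, $\mathfrak M$ is a fixed Turing machine whose halting set is complete among the recursively enumerable (r.e.) sets.

**Main Lemma.** *There is $\kappa_0>0$ with the following property. From a rational $\kappa\in(0,\kappa_0]$ and a word $\omega$ one can compute a system of equations of degree at most $2$ in $32$ unknowns, with rational coefficients, which has a solution in $\mathcal C_\kappa^{32}$ iff $\mathfrak M$ does not halt on $\omega$.*

The closest earlier results are those of Dube [11] and of Jolivet and Kari [12], who proved undecidability theorems in which a self-affine set is part of the input. It is also known that the real field with a predicate for the Cantor set defines the integers, if arbitrary quantifiers are allowed (see [13]). We need one fixed set and a system of equations of bounded size.

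Our main results are the following.

**Theorem 1.** $1^\circ$ *For every $n\ge137$ there are positive integers $q_1,\dots,q_n$ such that, for $K(q_1,\dots,q_n)$, it is undecidable whether a given PD form of degree $5$ with integer coefficients is positively terminating.*

$2^\circ$ *For every $n\ge138$ there are positive integers $q_1,\dots,q_n$ such that the family of $K(q_1,\dots,q_n)$ is complete, but it is undecidable whether a given integral PSD form of degree $5$, with exactly one zero on the standard simplex, is positively terminating.*

**Theorem 2.** *For some $n$ there is a complete family of rational $n\times n$ column stochastic mean matrices, whose simplices cover the standard simplex and have disjoint interiors, for which it is undecidable whether a given integral PSD quadratic form is positively terminating.*

In each case the matrices are fixed, only the coefficients of the form vary, and the problem is r.e.-complete. We do not settle whether termination is decidable for $A_n$ or for $T_n$.

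The idea behind Theorem 1 is as follows. We choose weights for which a certain linear form is preserved, up to a factor, by four of the $n!$ substitutions, while any other substitution quickly leads to a certificate. The branches that use only these four substitutions trace out a fractal set. We arrange that a linear section of this set is a copy of $\mathcal C_\kappa^{32}$.

Section 2 proves the Main Lemma. Section 3 collects some preliminary facts and constructs the weights. Section 4 proves the theorems, and Section 5 compares them with the known results.

## 2 Quadratic Equations on a Cantor Set and the Proof of the Main Lemma

### 2.1 Digits and lacunary series

For a set $J$ of integers that is bounded below, write $[J]=\sum_{i\in J}\kappa^i$.

**Lemma 2.1.** *Let $d\ge3$ and $0<\kappa\le 1/(3d)$. If the $d_i$ $(i\ge i_0)$ are integers with $|d_i|\le d$ and $d_{i_0}\neq0$, then $|\sum d_i\kappa^i|\ge\kappa^{i_0}/2$. In particular, two series with integer digits in $[0,d]$ have the same value only if they have the same digits.*

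*Proof.* The terms with $i>i_0$ contribute at most $\kappa^{i_0}d\kappa/(1-\kappa)<\kappa^{i_0}/2$. ∎

The next lemma rests on the congruence $X(t)^2\equiv X(t^2)\pmod 2$. This device is familiar from undecidability proofs in positive characteristic, such as [14].

**Lemma 2.2.** *Let $0<\kappa\le1/20$ and let $c$ be a positive integer. The system*

$$X_0^2=X_1+2Y_0,\qquad X_1^2=X_2+2Y_1,\qquad X_2^2+\kappa^c=X_0+2Y_2 \tag{1}$$

*has a solution in $\mathcal C_\kappa^6$, and every such solution has $X_0=E_c$, where $E_c=\sum_{k\ge0}\kappa^{c8^k}$.*

*Proof.* Let $J_i=\{2^ic\,8^k:k\ge0\}$. The sums of two distinct elements of $J_i$ are pairwise different; let $J_i'$ be the set of these sums. Then $X_i^*=[J_i]$, $Y_i^*=[J_i']$ is a solution.

For any other solution we have, with indices modulo $3$,

$$X_i^2-X_i^{*2}=(X_{i+1}+2Y_i)-(X_{i+1}^*+2Y_i^*).$$

Each digit of $X_{i+1}+2Y_i$ lies in $\{0,1,2,3\}$ and determines the corresponding digit of $X_{i+1}$. Applying Lemma 2.1 at the first place where the two brackets differ, we obtain

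$$|X_{i+1}-X_{i+1}^*|\le3\,|X_i^2-X_i^{*2}|\le\frac{6\kappa}{1-\kappa}\,|X_i-X_i^*|\le\frac12|X_i-X_i^*|.$$

Going once around the cycle gives $X_i=X_i^*$ for all $i$. ∎

**Lemma 2.3.** *For integers $i,j\ge0$ put $g(i,j)=8^i+3\cdot8^j$, and let $k\ge0$.*

$1^\circ$ *The map $g$ is injective.*

$2^\circ$ *$g(i,j)+7\cdot8^k=g(i',j')$ iff $k=i$ and $(i',j')=(i+1,j)$. Likewise, $g(i,j)+21\cdot8^k=g(i',j')$ iff $k=j$ and $(i',j')=(i,j+1)$.*

$3^\circ$ *For $c=7$ or $c=21$, an integer has at most $6$ representations as $g(i,j)+c\,8^k$.*

*Proof.* In base $8$, the only digit of $g(i,j)$ that is at least $3$ is in place $j$. This gives $1^\circ$.

Write the two equations of $2^\circ$ as

$$8^i+8^{k+1}+3\cdot8^j=8^{i'}+8^k+3\cdot8^{j'},$$
$$8^i+3\cdot8^j+3\cdot8^{k+1}=8^{i'}+3\cdot8^{j'}+3\cdot8^k .$$

No carries occur. In the first equation, the digit that is at least $3$ gives $j=j'$, and then $\{i,k+1\}=\{i',k\}$ as multisets. In the second, the digit not divisible by $3$ gives $i=i'$, and then $\{j,k+1\}=\{j',k\}$. This proves $2^\circ$.

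If three positive terms have sum $s$, the largest lies in $[s/3,s]$. This interval contains at most one term of each of the three geometric progressions. So there are at most three choices for the largest term, and in the same way at most two for the next. ∎

### 2.2 Proof of the Main Lemma

We use the classical completion problem for tilings [15,16] in the following form.

**Lemma 2.4.** *There are a finite set $\Sigma$ of colours and sets $\mathcal H,\mathcal V\subset\Sigma^2$ with the following property. Call $\chi:\mathbb N^2\to\Sigma$ admissible if, for all $i,j$,*

$$(\chi(i,j),\chi(i+1,j))\notin\mathcal H,\qquad(\chi(i,j),\chi(i,j+1))\notin\mathcal V .$$

*From $\omega$ one can compute a colouring of finitely many points which extends to an admissible colouring iff $\mathfrak M$ does not halt on $\omega$.*

We recall the standard construction. Let $\mathfrak M$ have a one-way tape and ignore whatever is initially written beyond the end marker of its input. A cell records its symbol and whether the head is to its left, to its right, or on it in a given state. The colour of $(i,j)$ is the consistent triple of cells $i-1,i,i+1$ at time $j$, where cell $-1$ is a wall. Horizontal neighbours must overlap correctly, vertical neighbours must follow the transition rule, and triples containing the halting state are omitted. The prescribed colours spell out the initial configuration up to the end marker.

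*Proof of the Main Lemma.* By attaching the parity of $i+j$ to each colour, we may assume that $\mathcal H$ and $\mathcal V$ contain all pairs $(\gamma,\gamma)$. Identify $\Sigma$ with a set of powers of $2$, and put

$$\mathcal H^*=\{\gamma'-\gamma:(\gamma,\gamma')\in\mathcal H\},\qquad \mathcal V^*=\{\gamma'-\gamma:(\gamma,\gamma')\in\mathcal V\}.$$

A nonzero difference of two powers of $2$ determines both of them. Hence $(\gamma,\gamma')\in\mathcal H$ iff $\gamma'-\gamma\in\mathcal H^*$, and similarly for $\mathcal V$.

Fix an integer $M>4\max\Sigma$. The number $Mg(i,j)+\gamma$ is the *code* of the colour $\gamma$ at the point $(i,j)$. Let $I$ be the finite set of codes of the prescribed colours. Put $d=12|\Sigma|+15$ and $\kappa_0=1/(3d)$.

Four copies of (1), in $24$ unknowns, define $E_M,E_{3M},E_{7M},E_{21M}$. Add the eight unknowns $Z,Z',Z'',W_0,\dots,W_4$ and the equations

$$Z+Z'=E_ME_{3M}[\Sigma], \tag{2}$$
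$$Z\,[-\Sigma]=E_ME_{3M}+W_0, \tag{3}$$
$$Z\big(E_{7M}[\mathcal H^*]+E_{21M}[\mathcal V^*]\big)+15Z=W_1+2W_2+4W_3+8W_4, \tag{4}$$
$$Z=[I]+Z''. \tag{5}$$

Write $Z=[J]$. By Lemma 2.3, the right side of (2) has digit $1$ at each code and $0$ elsewhere. By Lemma 2.1, equation (2) can be solved for $Z'$ iff $J$ is a set of codes. Assume this, so that $J$ assigns a set of colours to each point. Let $t\le|\Sigma|$ be the largest size of these sets.

The digits of $Z[-\Sigma]$ are at most $t$, and its digit in place $Mg(i,j)$ is the number of colours at $(i,j)$.

Let $\Pi$ be the first product in (4). By Lemma 2.3 $3^\circ$ and the choice of $M$, its digits are at most $12t$. By Lemma 2.3 $2^\circ$, its digit at the code of $\gamma'$ at $(i',j')$ is nonzero exactly when the left or the lower neighbour of $(i',j')$ carries a colour that forms a forbidden pair with $\gamma'$.

Thus all digits in (3)–(5) are at most $d$, and each of these equations holds iff it holds digit by digit.

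Suppose the system has a solution. By (3), every point has a colour. The digits on the right of (4) are at most $15$, so the digits of $\Pi$ vanish on $J$ and no forbidden pair occurs. By (5), $I\subset J$. Choosing one colour at each point, in agreement with $I$, gives an admissible extension.

Conversely, let $J$ be the set of codes of an admissible extension, so that $t=1$. Then (2), (3) and (5) can be solved for $Z'$, $W_0$ and $Z''$. The left side of (4) has digit $15$ on $J$ and digits at most $12$ elsewhere. Writing these digits in binary gives $W_1,\dots,W_4$. ∎

## 3 Preliminary Notions and the Construction of the Weights

### 3.1 Polar forms and branches

Let $\tilde f$ be the symmetric multilinear form with $\tilde f(X,\dots,X)=f(X)$. If $V$ has columns $v_i$, the coefficients of $f(VX)$ are positive multiples of the numbers $\tilde f(v_{i_1},\dots,v_{i_d})$, where $d=\deg f$.

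A *branch* is an infinite sequence $R_1,R_2,\dots$ in $\mathcal R$. It is *closed* for $f$ if some $f(R_1\cdots R_mX)$ is trivially positive. Trivial positivity persists under further substitutions, so König's lemma gives:

**Lemma 3.1.** *A form is positively terminating iff every branch is closed for it.*

Call $\mathcal R$ *shrinking* if the simplices spanned by the columns of $R_1\cdots R_m$, normalized to have sum $1$, have diameters tending to $0$ uniformly. The next lemma is the argument of [3,5].

**Lemma 3.2.** *A shrinking family is complete.*

*Proof.* If $f$ is PD, then by uniform continuity $\tilde f$ is positive on every tuple of sufficiently close points of the standard simplex. If $f$ is negative at some point, then for large $m$ it is negative on one of the small simplices, and so at the sum of the corresponding columns. ∎

### 3.2 The weights

Let $\pi$ be a permutation of $\{1,\dots,N\}$, and let $w_1,\dots,w_N>0$. Define a matrix $D$ by

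$$De_j=w_j(e_1+\dots+e_{\pi(j)}).$$

This is a difference substitution matrix with its columns permuted. Put $(\partial z)_i=z_i-z_{i+1}$, where $z_{N+1}=0$. The map $\partial$ is invertible, and

$$(\partial Dz)_{\pi(j)}=w_jz_j. \tag{6}$$

**Lemma 3.3.** *Let $N\ge136$. There are a permutation $\pi$ with $\pi(1)=N$, positive rationals $w_1,\dots,w_N$ and $\lambda_0,\dots,\lambda_{31}$, and rational vectors $a,z^*,b_0,\dots,b_{31}$ with the following properties.*

$1^\circ$ *$0.9\le w_1\le1$, $\ w_2+\dots+w_N\le0.1$, and $\kappa:=\lambda_0\cdots\lambda_{31}\le\kappa_0$.*

$2^\circ$ *The $b_k$ are nonzero and have disjoint supports not containing $1$. Moreover $b_0=e_3-e_4+3(e_5-e_6)$, and $Db_k=\lambda_kb_{k-1}$ with indices modulo $32$.*

$3^\circ$ *$z^*$ is positive, $z_1^*=1$, $Dz^*=z^*$, and $z_5^*-z_6^*=3(z_3^*-z_4^*)$.*

$4^\circ$ *$a_1>a_2>a_3=a_4>a_5=a_6>a_7>\dots>a_N>0$, and for all $j$*

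$$a_j=2w_j\,(a_1+\dots+a_{\pi(j)}-1).$$

*Proof.* Let $\varepsilon>0$ be a small rational number, and put

$$\lambda_k=30^{-k}\varepsilon,\qquad\alpha=1+11\lambda_{31},\qquad\beta=1+10\lambda_2 .$$

Split $\{2,\dots,135\}$ into $32$ consecutive windows. The vector $b_k$ vanishes outside window $k$. Inside it, $b_k$ and the weights are given by Table 1. The parameters $\theta\in[6,8]$ and $\theta'\in[\frac94,\frac{11}4]$, and the weight $w_1$, will be fixed below. For $j\ge136$ put $w_j=30^{-j}\varepsilon$.

**Table 1**

| $k$ | window | $b_k$ | $w_j/\lambda_k$ | $\partial b_k$ |
|---|---|---|---|---|
| $0$ | $2,\dots,6$ | $0,1,-1,3,-3$ | $7,1,\alpha,\frac\alpha3,\frac13$ | $-1,2,-4,6,-3$ |
| $1$ | $7,\dots,12$ | $0,\beta,-1,-1,1,-3$ | $7,\frac6\beta,4,3,2,\frac13$ | $-\beta,\beta+1,0,-2,4,-3$ |
| $2$ | $13,\dots,18$ | $0,1,1,-2,-2,-2$ | $\theta,4,\beta+1,\frac32,1,\frac\beta2$ | $-1,0,3,0,0,-2$ |
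| $3,\dots,30$ | $4k+7,\dots,4k+10$ | $0,1,-2,-2$ | $7,3,1,\frac12$ | $-1,3,0,-2$ |
| $31$ | $131,\dots,135$ | $0,\alpha,0,-1,-1$ | $7,\frac3\alpha,\theta',2,1$ | $-\alpha,\alpha,1,0,-1$ |

*The permutation.* Each $\partial b_k$ is supported in window $k$, and its nonzero entries are distinct. In each row, multiply the third and fourth columns entry by entry. The nonzero products are exactly the nonzero entries of $\partial b_{k-1}$.

For $j$ in the support of $b_k$, let $\pi(j)$ be the index at which $\partial b_{k-1}$ equals $w_j(b_k)_j/\lambda_k$. In particular,

$$\pi(3)=133,\qquad\pi(4)=131,\qquad\pi(8)=5,\qquad\pi(11)=3 .$$

This defines an injective partial map whose domain omits $1,13,133$ and whose range omits $N,9,1$. Extend it to a permutation, independent of $\varepsilon$, with

$$\pi(1)=N,\qquad\pi(13)=9,\qquad\pi(133)=1 .$$

By (6), $\partial Db_k=\lambda_k\partial b_{k-1}$. So $2^\circ$ holds for every choice of $\theta,\theta',w_1$.

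*The choice of $\theta$.* Consider the linear system in $z_2,\dots,z_N$

$$z_N=1,\qquad z_i-z_{i+1}=w_{\pi^{-1}(i)}\,z_{\pi^{-1}(i)}\quad(2\le i<N).$$

It involves neither $w_1$ nor $\theta'$. For small $\varepsilon$ it has a unique solution, and $z_i=1+O(\varepsilon)$ uniformly in $\theta$. The weights in the equations $i=8,9,10$ are $(\beta+1)\lambda_2$, $\theta\lambda_2$ and $\lambda_2$. Therefore

$$(z_8-\beta z_{11})/\lambda_2=\theta-7+O(\varepsilon).$$

By continuity the left side vanishes at some $\theta=7+O(\varepsilon)$. Since $\theta$ occurs in only one coefficient of the system, Cramer's rule shows that the left side is a quotient of two affine functions of $\theta$ with rational coefficients. So this root is rational. Fix it.

*The choice of $\theta'$.* Consider next the system

$$y_1=1,\qquad y_j-y_{j-1}=2w_j\,y_{\pi(j)}\quad(2\le j\le N),$$

which does not involve $w_1$. Again $y_j=1+O(\varepsilon)$, and the equations $j=132,133$ give

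$$(y_{133}-\alpha y_{131})/\lambda_{31}=2\theta'-5+O(\varepsilon).$$

As before, the left side vanishes at a rational $\theta'=\frac52+O(\varepsilon)$. Fix it. This does not change $z_2,\dots,z_N$.

*The remaining properties.* Put $z_1=z_2+w_{133}z_{133}$ and $w_1=1/z_1$. Then $Dz=z$ by (6), and $1^\circ$ holds for small $\varepsilon$. Moreover

$$z_5-z_6=w_8z_8=6\lambda_1z_{11}=3w_{11}z_{11}=3(z_3-z_4).$$

So $z^*=z/z_1$ satisfies $3^\circ$.

Put $s=2w_1y_N-1=1+O(\varepsilon)$ and $a_j=2w_jy_{\pi(j)}/s$. Then $a_1+\dots+a_i-1=y_i/s$, which gives the identity in $4^\circ$. The choice of $\theta'$ gives $a_3=a_4$.

The identity in $4^\circ$ can be written as $a\cdot x=2\,a\cdot Dx-2(Dx)_1$ for all $x$. Hence $a\cdot b_k=2\lambda_k\,a\cdot b_{k-1}$. Since $2\lambda_k<1$ for all $k$, going around the cycle gives $a\cdot b_0=0$. Together with $a_3=a_4$, this yields $a_5=a_6$.

Finally, $a_1\to2$ as $\varepsilon\to0$, and for $j\ge2$ the ratio $a_j/(2\varepsilon)$ has the same limit as $w_j/\varepsilon$. By Table 1 these limits decrease strictly in $j$, except at the pairs $(3,4)$ and $(5,6)$. So the strict inequalities in $4^\circ$ hold for small $\varepsilon$. ∎

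### 3.3 The critical set

Fix the data of Lemma 3.3. Let $G$ be the group of order four generated by the transpositions $(3\,4)$ and $(5\,6)$. It is the stabilizer of $a$. Put

$$\Omega=\{z\in[0,1]^N:z_1=1\},\qquad \varphi_g(z)=P_gDz/(Dz)_1\quad(g\in G).$$

Each $\varphi_g$ maps $\mathbb R^N_+\setminus\{0\}$ into $\Omega$. We use the maximum norm. For $z,z'\in\Omega$ and all $i$, Lemma 3.3 $1^\circ$ and $\pi(1)=N$ give

$$0.9\le(Dz)_i\le(Dz)_1\le1.1,\qquad \|Dz-Dz'\|\le0.1\,\|z-z'\|. \tag{7}$$

So $\varphi_g$ contracts $\Omega$ by a factor of at most $2/9<1/4$. Let $\Gamma$ be the attractor [17] of these four maps. It is the set of limit points of the nested sets $\varphi_{g_1}\cdots\varphi_{g_m}(\Omega)$, and its points have positive coordinates.

**Lemma 3.4.** *Let $U=z^*+\operatorname{span}(b_0,\dots,b_{31})$. There is a rational affine isomorphism $U\to\mathbb R^{32}$ which maps $\Gamma\cap U$ onto $\mathcal C_\kappa^{32}$.*

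*Proof.* Let $\tau=(3\,4)(5\,6)$ and $c=(z_3^*-z_4^*)/2>0$. Then $P_\tau z^*=z^*-2cb_0$ and $P_\tau b_0=-b_0$, while $P_\tau$ fixes the other $b_k$. Introduce coordinates $\xi$ on $U$ by

$$z=z^*+c\sum_{k=0}^{31}\frac{\xi_k-1}{\lambda_1\cdots\lambda_k}\,b_k .$$

Every point of $U$ has $z_1=1$. The maps $\varphi_{\rm id}$ and $\varphi_\tau$ act on $U$ as the bijections

$$(\xi_0,\dots,\xi_{31})\mapsto(\pm\xi_1,\ \xi_2,\ \dots,\ \xi_{31},\ 1-\kappa+\kappa\xi_0).$$

Let $\mathcal E=\{(1-\kappa)\sum_{i\ge0}\pm\kappa^i\}$ and $\mathcal E'=1-\kappa+\kappa\mathcal E$, so that $\mathcal E=\mathcal E'\cup(-\mathcal E')$. The compact set $\mathcal E\times(\mathcal E')^{31}$ is the union of its two images, and any composition of $32$ of the maps contracts by the factor $\kappa$. Hence this set consists exactly of the limits of $\varphi_{g_1}\cdots\varphi_{g_m}(z^*)$ with all $g_i\in\{{\rm id},\tau\}$. In particular it lies in $\Gamma\cap U$.

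Conversely, let $z=\varphi_g(z')\in U$ with $z'\in\Gamma$. By (6), the coordinates of $Dz'$ decrease strictly. On $U$ we have $z_5-z_6=3(z_3-z_4)$, so $g$ reverses both pairs or neither. Thus $g\in\{{\rm id},\tau\}$. Since $P_gD$ is invertible and maps $U$ onto itself, $z'$ is proportional to a point of $U$, and $z_1'=1$ gives $z'\in U$. Repeating the argument shows that $z$ is one of the limits above.

Both $\mathcal E$ and $\mathcal E'$ are rational affine images of $\mathcal C_\kappa$, which completes the proof. ∎

## 4 Proof of the Main Results

### 4.1 Proof of $1^\circ$ in Theorem 1

Let $n=N+1$. Number the variables $x_0,\dots,x_N$, and take the weights

$$q_0=\tfrac12,\qquad q_{\pi(j)}=w_j\quad(1\le j\le N).$$

A common positive factor makes them integers without affecting any sign. Multiplying $K$ on the right by a fixed permutation matrix changes the set of $m$-fold products only by a permutation of columns. We may therefore describe the step belonging to a permutation $\sigma$ of $\{0,\dots,N\}$ by its action on the columns:

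$$v_0'=\tfrac12v_{\sigma(0)},\qquad v_j'=w_j\big(v_{\sigma(0)}+v_{\sigma(1)}+\dots+v_{\sigma(\pi(j))}\big). \tag{8}$$

Initially $v_j=e_j$. Call a step *rooted* if $\sigma(0)=0$, and *critical* if $\sigma\in G$. Critical steps are rooted.

Put $\mu=a_1x_1+\dots+a_Nx_N$. After $m$ rooted steps we have $v_0=2^{-m}e_0$, and we set

$$c_j=2^m(\mu-x_0)(v_j)\qquad(1\le j\le N).$$

Initially $c=a$. By (8), a rooted step acts by

$$c_j'=2w_j\big(c_{\sigma(1)}+\dots+c_{\sigma(\pi(j))}-1\big). \tag{9}$$

By Lemma 3.3 $4^\circ$, critical steps fix the vector $a$.

**Lemma 4.1.** *There is an integer $t_0$ such that any $t_0$ rooted steps, the first of which is not critical, take $c=a$ to a vector with $c_j\le-2w_j$ for all $j$.*

*Proof.* Put $s_i=a_1+\dots+a_i$, so that $s_i>1$. The maps (9) are monotone. Since $a$ is nonincreasing, each of them takes $a$ to a vector $\le a$.

After the first step some coordinate has decreased strictly, because $\sigma\notin G$. After the second step $c_1<a_1$, because $\pi(1)=N$. As $a_1>a_2$, every sum of $i$ coordinates of $c$ is now less than $s_i$. So after the third step $c\le(1-\gamma)a$ for some $\gamma>0$. There are finitely many triples of steps, so one $\gamma$ serves for all.

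If $c\le(1-\gamma)a$ with $0<\gamma\le1$, then

$$c_j'\le2w_j\big((1-\gamma)s_{\pi(j)}-1\big)\le\Big(1-\frac{s_N}{s_N-1}\,\gamma\Big)a_j .$$

Hence $c\le0$ after a bounded number of steps. From the following step on, (9) gives $c_j\le-2w_j$. ∎

**Lemma 4.2.** *There are rational constants $C>4$ and $\delta>0$ with the following property. Let $p(x_1,\dots,x_N)$ be a PSD quartic form whose coefficients have absolute value at most $\delta$. Then*

$$f=x_0^5-5x_0\mu^4+C\mu^5+5x_0\,p$$

*is PD, and $f$ is positively terminating iff $p$ has no zero on $\Gamma$.*

*Proof.* By the inequality of arithmetic and geometric means, $f\ge(C-4)\mu^5$ on $\mathbb R^n_+$. Where $\mu=0$ we have $f=x_0^5$. So $f$ is PD.

*Notation.* For $v\in\mathbb R^n_+$, let $\bar v$ be $v$ without its $x_0$-coordinate. If $\bar v\ne0$, put $\hat v=\bar v/\mu(v)$ and define the *height* $h(v)=x_0(v)/\mu(v)$. For vectors $u_i$ with heights $h_i$, the polar form of $f$ satisfies

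$$\frac{\tilde f(u_1,\dots,u_5)}{\mu(u_1)\cdots\mu(u_5)}=h_1\cdots h_5+C-\sum_{i=1}^5h_i\big(1-\tilde p(\hat u_j:j\ne i)\big), \tag{10}$$

$$\frac{\tilde f(e_0,u_1,\dots,u_4)}{\mu(u_1)\cdots\mu(u_4)}=h_1h_2h_3h_4-1+\tilde p(\hat u_1,\dots,\hat u_4). \tag{11}$$

If at least two arguments equal $e_0$, then $\tilde f$ is the product of the $x_0$-coordinates of its arguments, and so is nonnegative.

*Estimates.* After $m\ge1$ critical steps $g_1,\dots,g_m$ we have $\bar v_j=P_{g_1}D\cdots P_{g_m}De_j$ for $j\ge1$. By (7), this vector is a point of $\varphi_{g_1}\cdots\varphi_{g_{m-1}}(\Omega)$ multiplied by a factor between $0.9^{m-1}w_j$ and $1.1^{m-1}w_j$. That set has diameter at most $4^{1-m}$.

Now suppose that $m\ge0$ critical steps are followed by $t\le t_0$ rooted steps. These further steps replace the $\bar v_j$ by nonzero nonnegative combinations of them, with only finitely many possible coefficients, and they give only finitely many values of $c$. So there is an integer $L$, independent of $m$ and of the steps, such that the resulting columns satisfy, for $i,j\ge1$,

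$$L^{-1}0.9^m\le\mu(v_j)\le L\,1.1^m,\qquad\|\hat v_i-\hat v_j\|\le L\,4^{-m},\qquad|c_j|\le L . \tag{12}$$

By the definition of $c_j$,

$$h(v_j)=1-2^{-m-t}c_j/\mu(v_j)\le1+L^2. \tag{13}$$

Put

$$H=1+L+L^2,\qquad C=10H,\qquad\rho=2^{-t_0}L^{-2}\min_jw_j .$$

Choose $\delta$ so small that, for every $p$ as in the statement and all $u_1,\dots,u_4\in\mathbb R^N_+$ with $\mu(u_i)=1$,

$$|\tilde p(u_1,\dots,u_4)|\le1,\qquad|\tilde p(u_1,\dots,u_4)-p(u_1)|\le\rho\max_i\|u_i-u_1\| .$$

Then (10) is nonnegative whenever all five heights are at most $H$.

*Branches with a noncritical step.* Let step $m+1$ be the first noncritical one.

Suppose first that one of the steps $m+1,\dots,m+t_0$ is not rooted, and let $\sigma$ be the first such step. Just before it, (12) and (13) hold. By (8), each new column is a multiple of a sum of distinct old columns which includes $v_{\sigma(0)}$, and $\sigma(0)\ne0$. Its height is therefore at most

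$$1+L^2+2^{-m}/\mu(v_{\sigma(0)})\le H .$$

By (10), the new form is trivially positive.

Suppose instead that all these $t_0$ steps are rooted. After them, Lemma 4.1, (12) and (13) give

$$h(v_j)\ge1+\rho L\,2.2^{-m}\qquad(j\ge1).$$

Since $p\ge0$, the value of $\tilde p$ at any four of the $\hat v_j$ is at least $-\rho L\,4^{-m}$. So (11) is nonnegative. By (13), so is (10). The form is again trivially positive.

Thus every branch with a noncritical step is closed.

*Critical branches.* Let all steps $g_1,g_2,\dots$ be critical, and let $z\in\Gamma$ be the corresponding limit point. Every point of $\Gamma$ arises in this way. After $m$ steps we have $c=a$ and $\hat v_j=z/\mu(z)+O(4^{-m})$. By (12) and (13),

$$h(v_j)\to1,\qquad 0\le h(v_j)\le1-a_jL^{-1}2.2^{-m}.$$

If $p(z)>0$, all the values (11) tend to $p(z)/\mu(z)^4>0$, and the values (10) are nonnegative. So the branch is closed.

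If $p(z)=0$, take $u_1=\dots=u_4=v_1$ in (11). The value is at most $-a_1L^{-1}2.2^{-m}+O(4^{-m})$, which is negative for all large $m$. So the branch is not closed.

Lemma 3.1 completes the proof. ∎

*Proof of $1^\circ$ in Theorem 1.* Extend the isomorphism of Lemma 3.4 to a rational affine map on the hyperplane $x_1=1$. Given $\omega$, substitute this map into the system of the Main Lemma, and append rational linear equations defining $U$.

Homogenize all these equations to degree $2$ with the variable $x_1$. Let $p$ be the sum of their squares, multiplied by a positive rational that makes its coefficients at most $\delta$ in absolute value. By Lemma 3.4 and the Main Lemma, $p$ has a zero on $\Gamma$ iff $\mathfrak M$ does not halt on $\omega$.

Clearing denominators in the form of Lemma 4.2, we obtain an integral PD quintic form $f_\omega$, computable from $\omega$, which is positively terminating iff $\mathfrak M$ halts on $\omega$. Positive termination is r.e., since it can be confirmed by running SDS. Hence it is r.e.-complete. ∎

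### 4.2 Proof of $2^\circ$ in Theorem 1

We put one large weight in front of the weights already constructed.

**Lemma 4.3.** *Let $q_-$ and $q_+$ be the least and the greatest of $q_2,\dots,q_n$. If $q_1=(nq_+)^n/q_-^{\,n-1}$, then the family of $K(q_1,\dots,q_n)$ is shrinking.*

*Proof.* A step replaces the columns by $v_i'=q_i(v_{\sigma(1)}+\dots+v_{\sigma(i)})$. Call the sum of the entries of a column its *mass*. Let $r_m$ be the ratio of the largest mass to the smallest after $m$ steps, and put $\Lambda=q_1/q_-$. Since $q_1\ge nq_+$, we have $r_{m+1}\le\Lambda r_m$. If the first new column has the largest mass, then $r_{m+1}\le\Lambda$.

Consider $n$ consecutive steps, and scale so that the smallest mass before them is $1$. After $t$ of these steps every mass is at least $q_-^t$. Call a column at that time *light* if its mass is less than $q_1q_-^{t-1}$.

The first column is never light. If at most $k$ columns are light, then after the next step only the columns $2,\dots,k$ can be light. So no column is light after $n$ steps, and the smallest mass has grown by a factor of at least $q_1q_-^{n-1}=(nq_+)^n$.

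If the first column never has the largest mass during these steps, the largest mass grows by at most the same factor. Therefore $r_{m+n}\le\max(r_m,\Lambda^n)$, and $r_m\le\Lambda^{2n}$ for all $m$.

Consequently each normalized new column is a convex combination of the normalized old columns in which $v_{\sigma(1)}$ has coefficient at least $1/(n\Lambda^{2n})$. So the diameters decrease geometrically. ∎

**Lemma 4.4.** *Let $\mathcal R$ be a substitution family in the variables $X$, and let $\mathcal R'$ be a shrinking family in the variables $(x_*,X)$. Suppose that each matrix of $\mathcal R'$ either has no column on the $x_*$-axis or has the form*

$$\begin{bmatrix}*&*\\0&R\end{bmatrix},\qquad R\in\mathcal R,$$

*and that every $R\in\mathcal R$ occurs in this way. Then a PD form $f(X)$ is positively terminating for $\mathcal R$ iff, as a form in $(x_*,X)$, it is positively terminating for $\mathcal R'$.*

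*Proof.* A branch of block triangular matrices produces the same forms as the corresponding branch of $\mathcal R$. On any other branch, consider the first matrix with no column on the $x_*$-axis. After it, every column of the product has a nonzero $X$-part, so the resulting form is PD in all the variables. By Lemma 3.2 the branch is closed. Now apply Lemma 3.1. ∎

*Proof of $2^\circ$ in Theorem 1.* Take the weights of $1^\circ$ in $n-1$ variables, put the weight of Lemma 4.3 in front of them, and clear denominators. The new family is shrinking, hence complete.

The two families satisfy the hypothesis of Lemma 4.4: the matrix $P_\sigma K$ is block triangular if $\sigma$ fixes the new index, and otherwise has no column on the new axis. As a form in $n$ variables, $f_\omega$ is PSD, and its only zero on the standard simplex is the new vertex. By Lemma 4.4 it is positively terminating iff $\mathfrak M$ halts on $\omega$. ∎

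### 4.3 Proof of Theorem 2

Here the matrices can be chosen more freely, and a Veronese embedding makes the quartic condition linear.

For $\xi\in\mathbb R^{32}$, let $\nu(\xi)\in\mathbb R^{N-1}$ be the vector of all monomials of degrees $1$ to $4$ in $\xi$. This fixes a new value of $N$. For each $d\in\{0,1\}^{32}$ there is an invertible affine map $B_d$ with

$$B_d\,\nu(\xi)=\nu(d+\kappa\xi).$$

As $\kappa\to0$, it tends to the constant map with value $\nu(d)$.

Choose a rational simplex $\Delta'$ containing all the points $\nu(d)$ in its interior. Fix a rational $\kappa\le\kappa_0$ so small that the simplices $B_d\Delta'$ are disjoint and lie in the interior of $\Delta'$. In barycentric coordinates $x_1,\dots,x_N$ on $\Delta'$, the $B_d$ are positive column stochastic matrices. The columns of $B_{d_0}\cdots B_{d_m}$ all converge to $\nu(\xi)$, where $\xi=\sum_{i\ge0}\kappa^id_i$. The points $\kappa\xi$ obtained in this way fill $\mathcal C_\kappa^{32}$.

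The sum of the squares of the equations of the Main Lemma, evaluated at $\kappa\xi$, equals $\ell(\nu(\xi))$ for a nonzero rational linear form $\ell(x_1,\dots,x_N)$. Scale $\ell$ so that its coefficients lie in $[-1,1]$. Put $\mu=x_1+\dots+x_N$ and

$$f=x_0^2+2x_0\ell+2\mu^2 .$$

This form is PD, since $f\ge(x_0-\mu)^2+\mu^2$ on the orthant. Its polar form is

$$\tilde f(u,v)=x_0(u)x_0(v)+x_0(u)\ell(v)+x_0(v)\ell(u)+2\mu(u)\mu(v).$$

Tile the rest of $\Delta'$ by rational simplices. Define a family $\mathcal R$ in $x_0,\dots,x_N$, whose cones tile the orthant, by taking:

1. the matrices $\operatorname{diag}(1,B_d)$;
2. for each other tile, with vertices $u_1,\dots,u_N$, the matrix with columns $e_0,e_0+u_1,\dots,e_0+u_N$;
3. rational matrices whose cones tile the remaining region, which lies in $\{x_0\le\mu\}$.

Matrices of type 1 fix $e_0$ and preserve $x_0$ and $\mu$. Consider the first matrix of another type on a branch. If it has type 2, the new columns are $e_0$ and vectors with $x_0=\mu=1$. If it has type 3, all new columns satisfy $x_0\le\mu$. In both cases $\tilde f\ge0$ on all pairs of columns, so the branch is closed.

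On a branch of type 1 matrices, only the values $\tilde f(e_0,v_j)=\ell(v_j)$ can be negative. They tend to $\ell(\nu(\xi))\ge0$. If the limit is positive, the branch is closed. Suppose the limit is zero. At every stage, $\nu(\xi)$ is a combination with positive coefficients of the independent vectors $v_1,\dots,v_N$. Since $\ell\ne0$, some $\ell(v_j)$ is negative, and the branch is not closed. Hence $f$ is positively terminating for $\mathcal R$ iff $\mathfrak M$ halts on $\omega$.

Finally, multiply all matrices of $\mathcal R$ by one positive rational so that their column sums are less than $1$. Add a variable $x_*$, so that $n=N+2$. Extend each $R$ to a column stochastic matrix $\begin{bmatrix}1&*\\0&R\end{bmatrix}$; its first row is positive. The simplices of these matrices tile a neighbourhood of the new vertex in the standard simplex. Tile the rest by rational simplices of diameter less than $1/n$ in the maximum norm.

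Every matrix of the resulting family has a positive row. So the matrices are column stochastic mean matrices, and the family is shrinking. Lemmas 3.2 and 4.4 complete the proof. ∎

### 4.4 A corollary

**Corollary 4.5.** *For each family in Theorems 1 and 2, no computable function of the largest absolute value of a coefficient bounds the number of steps needed by the positively terminating integral forms of the stated class.*

*Proof.* Given such a bound, one could decide termination by running SDS for that many steps. ∎

## 5 Comparison with Earlier Results and an Example

Table 2 compares the statements about positive termination.

**Table 2**

| Substitution family | PD forms | PSD forms with zeros |
|---|---|---|
| $A_n$ | may fail to terminate [3]; decidability not settled here | decidability not settled here |
| $T_n$ | always terminate [3], with an explicit bound [6] | decidability not settled here |
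| Theorem 1, $1^\circ$ | undecidable in degree 5 | not considered |
| Theorem 1, $2^\circ$ | always terminate | undecidable in degree 5 |
| Theorem 2 | always terminate | undecidable in degree 2 |

The last two rows show that Yao's completeness theorem cannot, in general, be supplemented by an algorithm that recognizes the provable forms with zeros. A decision procedure for $A_n$ or $T_n$, if one exists, must use the particular values of their weights.

The degree in Theorem 2 is the least possible, since a PSD linear form is trivially positive. We do not claim that the degree or the number of variables in Theorem 1 is optimal.

One ingredient of our proof already occurs for Yang's matrix.

**Example.** For $A_4$, consider the linear form $x_1-x_3-x_4$, with coefficient vector $(1,0,-1,-1)$. Each of the orderings $(1,3,4,2)$ and $(1,4,3,2)$ rearranges this vector into $(1,-1,-1,0)$, whose partial sums are again $(1,0,-1,-1)$. So the form is preserved along a Cantor set of branches, just as $\mu-x_0$ is preserved, up to a factor, along the critical branches of Section 4.1.

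What we lack for $A_n$ and $T_n$ is an analogue of Lemma 3.4, which gives such a set of branches an arithmetic structure.
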